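# The Optimal Size of Branch-and-Bound Trees for the Knapsack Problem with a Dense Random Conflict Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a stronger formulation can reduce the exponent of the Branch-and-Bound tree size for random instances of the Knapsack Problem with Conflict Graph. The conflict graph is random with fixed density $\rho$, and profits are independent and uniform on $[0,1]$. Weights are bounded integers, a constant fraction of them minimal. The knapsack holds at most $k\sim\kappa\log_b n$ items, where $b=1/(1-\rho)$ and $0<\kappa<2$.

Trees branch on item variables by any rule. Each node may use any down-monotone linear or semidefinite extended formulation of size $n^{o(\log n)}$, chosen from the constraints and the packed items but not from the profits. It may also use the knapsack polytope and all cuts with $n^{o(1)}$ nonzero coefficients.

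The best tree size achievable with high probability is $n^{(\psi(\kappa)+o(1))\log_b n}$, where $\psi(\kappa)=\kappa^2/8$ for $\kappa\le4/3$ and $\psi(\kappa)=(2-\kappa)(\kappa-1)$ otherwise. For $\kappa\le4/3$, the combinatorial algorithm of Bettinelli, Cacchiani and Malaguti attains this exponent.

Keywords: Knapsack Problem, Conflict Graph, Branch-and-Bound, Extended Formulations, Random Graphs.

## 1 Introduction

In the *Knapsack Problem with Conflict Graph* (KPCG), a set $V$ of $n$ items, with profits $p_i$ and weights $w_i$, competes for a knapsack of capacity $c$. The edges of a graph $G$ on $V$ mark the pairs that exclude each other. A set of items is *feasible* if it is stable in $G$ and weighs at most $c$. We write $z^*$ for the largest profit of a feasible set.

Bettinelli, Cacchiani and Malaguti [7] solve the KPCG by an enumeration that prunes with a precomputed table of knapsack values and with a clique cover bound. On random conflict graphs of density 0.1 to 0.9, it was much faster than a general solver applied to the edge and clique formulations.

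Those experiments leave open whether a better formulation would reverse the outcome. The question matters when the KPCG is the pricing problem in column generation. There the graph stays fixed while the profits change, so even a very expensive search for a strong formulation is paid for only once.

We answer this question at the level of the exponent, for the random instances and the trees defined in Section 1.2. Put
$$\psi(\kappa)=\begin{cases}\kappa^2/8, & 0<\kappa\le 4/3,\\ (2-\kappa)(\kappa-1), & 4/3<\kappa<2.\end{cases}$$

- With any down-monotone, profit-independent formulations of size $n^{o(\log n)}$, branching on items requires $n^{(\psi(\kappa)-o(1))\log_b n}$ nodes (Theorem 1).
- The algorithm of [7] uses at most $n^{(\kappa^2/8+o(1))\log_b n}$ nodes. Its exponent is therefore optimal in this class for $\kappa\le4/3$ (Theorem 9).
- For $\kappa>4/3$, the exponent $\psi(\kappa)$ is attained by small node-dependent formulations, which need not be efficiently computable. A larger lower bound for a single polynomial-size linear formulation would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Theorem 10).

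Section 1.1 discusses earlier work and Section 1.2 defines the model. Section 2 proves the lower bound, and Section 3 proves the matching upper bounds.

### 1.1 Literature review

The KPCG originates with Yamada et al. [26]. The algorithm of [7] refines that of Sadykov and Vanderbeck [25]. Later computational studies include Coniglio et al. [13] and Montemanni and Smith [20]. For random packing problems with a fixed number of constraints and no conflicts, Dey et al. [14] obtain polynomial trees.

Lower bounds for stable set algorithms on random graphs go back to Chvátal [12] and Pittel [22]. Atserias et al. [4] prove bounds of the form $n^{\Omega(k)}$ for regular resolution, which captures many combinatorial clique algorithms. Such results fix the rules of inference.

The theory of extended formulations allows arbitrary relaxations, but its usual bounds concern the root node. For random graphs, Braun et al. [9] prove superpolynomial bounds on linear formulations in a range of densities that ends at $o(1/\log n)$. We know of no earlier bound for dense random graphs that covers both arbitrary small formulations and profit-dependent branching, with or without a sharp exponent.

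Several ideas in our proof are borrowed. Replacing semidefinite factors by low-degree squares is due to Lee et al. [19]. Exponential semidefinite lower bounds appeared in 2026 [18, 21, 27]. We attribute the idea of choosing square roots one coordinate at a time to that line of work, in particular [21], and prove the version we need in Lemma 2. The functional in Section 2.1 is a form of pseudo-calibration [6, 11]. We also use the moment method of [17], a conditioning step from the theory of spread families [2], and the entropy argument of correlation rounding [23].

### 1.2 Instances, formulations and trees

**Instances.** Fix $\rho\in(0,1)$, $\kappa\in(0,2)$ and $\gamma>0$, and put $b=1/(1-\rho)$ and $L=\log_b n$. The weights are deterministic positive integers bounded by a constant. The set $V_0$ of items of minimum weight $w_{\min}$ has at least $\gamma n$ elements, and
$$k:=\lfloor c/w_{\min}\rfloor=(\kappa+o(1))L.$$
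Each pair of items is an edge of $G$ independently with probability $\rho$. The profits are uniform on $[0,1]$, independent of each other and of $G$.

We call $1-p_i$ the *deficit* of item $i$. For $A\subseteq V$, let $\bar N(A)$ be the set of items outside $A$ with no neighbour in $A$. We write $x(F)=\sum_{i\in F}x_i$, and "w.h.p." means with probability tending to 1.

**Formulations.** A *formulation of size $R$* is a subset $Q$ of a unit cube that is an affine image of an affine section of the cone of positive semidefinite (psd) matrices of order $R$. Linear programs with $R$ inequalities and any number of auxiliary variables are a special case. We call $Q$ *down-monotone* if $0\le x'\le x\in Q$ implies $x'\in Q$. The edge and clique relaxations and the theta body are down-monotone.

A *bounding scheme of size $R$* assigns to each feasible set $C$ a down-monotone formulation $Q_C\subseteq[0,1]^{V\setminus C}$ of size at most $R$. It must contain the incidence vector of every $Y\subseteq V\setminus C$ for which $C\cup Y$ is feasible. It may depend in any way on $G,w,c$ and $C$, but not on the profits. Some such restriction is necessary, since the inequality $p\cdot x\le z^*$ would close the root.

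A single down-monotone relaxation $Q$ of the KPCG induces a scheme by fixing $x_i=1$ for $i\in C$.

**Trees.** A node $(C,Z)$ fixes the variables in $C$ to 1 and those in $Z$ to 0. An internal node branches on one unfixed variable, which may be chosen with full knowledge of the instance.

Given a parameter $\tau$, the *bound* of a node is the supremum of $p\cdot x$ over the vectors $x$ that obey the fixings and satisfy the following conditions.

- (B1) The restriction of $x$ to $V\setminus C$ lies in $Q_C$.
- (B2) The vector $x$ lies in the convex hull of the 0-1 vectors that obey the fixings and the capacity constraint.
- (B3) The vector $x$ satisfies every inequality with at most $\tau$ nonzero coefficients that is valid for the feasible solutions of the node.

The bound is $-\infty$ if $C$ is infeasible. A tree is *complete* if every leaf has bound at most $z^*$.

## 2 Lower bound

The following theorem is proved at the end of the section.

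**Theorem 1.** *Consider the model of Section 1.2, with any bounding scheme of size $n^{o(\log n)}$ and with $\tau=n^{o(1)}$. For every fixed $\zeta>0$, w.h.p. every complete tree has at least $b^{(\psi(\kappa)-\zeta)L^2}$ nodes.*

W.h.p. no stable set of size $k$ consists only of very profitable items. To close a node, the formulation has to prove this for the profitable items that remain free. Section 2.1 shows that it cannot do so for a random sample of items, provided the feasible solutions are well spread. Section 2.2 establishes this spread.

The free items of a node are not a random sample, because the branching rule selects them. Section 2.3 extends the conclusion to all sufficiently large sets of profitable items.

### 2.1 Small formulations and random samples

Let $\|\cdot\|_r$ denote the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius norm. We use three known facts.

- (F1) Take finitely many points of a formulation of size $R$ and finitely many valid inequalities, with all slacks in $[0,\Delta]$. Then the slack of point $y$ in inequality $u$ equals $(R+1)\Delta\operatorname{tr}(A(u)B(y))$, for matrices $0\preceq A(u),B(y)\preceq I$ of order $R+1$. This is the factorization theorem [15] combined with the rescaling in [10, Theorem 6].
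- (F2) For psd $A,B$ and $r\ge1$, we have $\|(\sqrt A-\sqrt B)^2\|_r\le\|A-B\|_r$ [3].
- (F3) If a random matrix $H$ has martingale differences $D_1,\dots,D_m$ and $1<r\le2$, then $(r-1)\sum_j(\mathbb E\|D_j\|_r^r)^{2/r}\le(\mathbb E\|H\|_r^r)^{2/r}$ [24].

Let $X$ be a set of $N$ elements, and let $u$ be an $\ell\times m$ array of independent uniform elements of $X$. For $J\subseteq[\ell]$ and $y\in X^J$, to *plant* $y$ is to overwrite, independently for each $i\in J$, a uniformly chosen entry of row $i$ with $y_i$. Expectation over the resulting array is written $\mathbb E_{J,y}$.

**Lemma 2.** *Suppose $\ln N\le\sqrt m$, and let $0\preceq A(u)\preceq I$ be matrices of order $R$. There are matrices $\Phi_T(y)$, for $T\subseteq[\ell]$ and $y\in X^T$, such that*
$$\mathbb E_{J,y}A=\Big(\sum_{T\subseteq J}\Phi_T(y_T)\Big)^{\!\top}\Big(\sum_{T\subseteq J}\Phi_T(y_T)\Big)\tag{1}$$
*for all $J$ and $y\in X^J$, and such that, for uniform $y\in X^T$,*
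$$\mathbb E_y\|\Phi_T(y)\|_2^2\le R(2e)^\ell m^{-|T|/4}.\tag{2}$$

*Proof.* Put $r=1+m^{-1/2}$ and $\eta^2=m^{1/4}/N$.

We first treat one row. Let $H$ be a psd-valued function on $X^m$ with $\|H\|_r\le a$ everywhere. Let $H_*$ be its mean, and let $H_y=\frac1m\sum_j\mathbb E[H\mid u_j=y]$. Revealing the entries in order gives martingale differences with $\mathbb E[D_j\mid u_j]=\mathbb E[H\mid u_j]-H_*$. By Jensen's inequality, Cauchy–Schwarz and (F3),
$$\mathbb E_y\|H_y-H_*\|_r\le\frac1m\sum_j\mathbb E\|D_j\|_r\le\frac{a}{\sqrt{m(r-1)}}=am^{-1/4}.$$

Let $W$ be the block row consisting of $\sqrt{H_*}$ followed by the blocks $\eta(\sqrt{H_y}-\sqrt{H_*})$, $y\in X$. Put $H'=W^\top W$. By (F2),
$$\|H'\|_r=\|WW^\top\|_r\le\|H_*\|_r+m^{1/4}\,\mathbb E_y\|H_y-H_*\|_r\le2a.$$
In $\mathbb R^{\{*\}\cup X}$, define $v(*)=\mathbf e_*$ and $v(y)=\mathbf e_*+\eta^{-1}\mathbf e_y$. Then
$$H_\sigma=(v(\sigma)\otimes I)^\top H'(v(\sigma)\otimes I)\qquad\text{for all }\sigma\in\{*\}\cup X.\tag{3}$$

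Apply this construction to row $\ell$ of $A$, separately for each value of the other rows. Apply it next to row $\ell-1$ of the resulting function, and so on. Identity (3) is linear with fixed coefficients, so it commutes with expectations over the other rows. We end with one psd matrix $\Gamma$ such that $\|\Gamma\|_r\le2^\ell R^{1/r}$ and
$$\mathbb E_{J,y}A=Y^\top\Gamma Y,\qquad Y=v(\sigma_1)\otimes\dots\otimes v(\sigma_\ell)\otimes I_R,$$
where $\sigma_i=y_i$ for $i\in J$ and $\sigma_i=*$ otherwise.

Define $E_{J,y}$ like $Y$, with $\mathbf e_{\sigma_i}$ in place of $v(\sigma_i)$. Then $Y=\sum_{T\subseteq J}\eta^{-|T|}E_{T,y_T}$. Hence $\Phi_T(y)=\eta^{-|T|}\sqrt\Gamma\,E_{T,y}$ satisfies (1).

The left side of (2) is $m^{-|T|/4}$ times the trace of a principal submatrix of $\Gamma$ of order $RN^{|T|}$. By Hölder's inequality, this trace is at most $(RN^{|T|})^{1-1/r}\|\Gamma\|_r\le R(2e)^\ell$. □

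For a function $f$ on the subsets of $[\ell]$, put $\hat f(T)=\sum_{J\subseteq T}(-1)^{|T\setminus J|}f(J)$. Fix $d$ with $D:=2d+1\le\ell$, and define
$$\mathcal Lf=\sum_{|T|\le D}\hat f(T).$$
If $f(J)$ is a polynomial of degree at most $2d$ in the incidence vector of $J$, then $\hat f(T)=0$ for $|T|\ge D$, and $\mathcal Lf=f([\ell])$.

A distribution $\nu$ on $\ell$-tuples of distinct elements of $X$ is *spread* if
$$\nu(y_T=z)\le(m^{1/8}/N)^{|T|}\qquad\text{for all }|T|\le D\text{ and }z\in X^T.\tag{4}$$

**Lemma 3.** *In the setting of Lemma 2, let $\nu$ be spread, let $0\preceq B(y)\preceq I$, and suppose $\xi:=5^\ell m^{-d/16}\le1$. Then the function $f(J)=\mathbb E_{y\sim\nu}\mathbb E_{J,y_J}\operatorname{tr}(A(u)B(y))$ satisfies*
$$\mathcal Lf\ge-3^{\ell+1}R\xi\qquad\text{and}\qquad\sum_{|T|=D}|\hat f(T)|\le3^{\ell+1}R\xi.$$

*Proof.* The function
$$P(J)=\mathbb E_{y\sim\nu}\Big\|\sum_{T\subseteq J,\ |T|\le d}\Phi_T(y_T)\sqrt{B(y)}\Big\|_2^2$$
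is nonnegative and has degree at most $2d$. By (1), dropping the restriction $|T|\le d$ gives $f(J)$.

For $|J|\le D$, the triangle inequality, (2) and (4) give
$$\big|\sqrt{f(J)}-\sqrt{P(J)}\big|\le2^\ell\big(R(2e)^\ell m^{-d/8}\big)^{1/2}\le\sqrt R\,\xi.$$
Since $f(J)\le R$, we obtain $|f(J)-P(J)|\le3R\xi$. Therefore $\sum_{|T|\le D}|\hat f(T)-\hat P(T)|\le3^{\ell+1}R\xi$. Both claims follow, because $\mathcal LP\ge0$ and $\hat P(T)=0$ for $|T|=D$. □

**Proposition 4.** *Let $N\le n$, $m\ge n^{\Omega(1)}$, $\ell=O(\log n)$ and $d=\Omega(\log n)$. Let $Q\subseteq[0,1]^X$ be a formulation of size $R=n^{o(\log n)}$ that contains the incidence vectors of all tuples in the support of a spread distribution $\nu$. Call $F\subseteq X$ certified if $x(F)\le\ell-1/n$ for all $x\in Q$. Then the set formed by $\ell m$ independent uniform elements of $X$ is certified with probability $o(1)$.*

*Proof.* Let $F(u)$ be the set of entries of $u$, and let $\chi(u)$ indicate that $F(u)$ is certified. For $y$ in the support of $\nu$,
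$$\chi(u)\Big(\ell-\frac1n-|F(u)\cap\{y_1,\dots,y_\ell\}|\Big)=\sum_{i=1}^\ell\chi(u)\mathbf 1[y_i\notin F(u)]-\frac{\chi(u)}n.$$
Applying $\mathbb E_{y\sim\nu}\mathbb E_{J,y_J}$ to each term gives an identity $f=\sum_{i=1}^\ell f_i-f_0/n$ between functions of $J$. Note that $\xi=n^{-\Omega(\log n)}$.

The left side is a slack matrix of $Q$ with entries in $[0,\ell]$, together with some zero rows. By (F1) and Lemma 3, $\mathcal Lf\ge-n^{-\Omega(\log n)}$.

For $i\ge1$, we have
$$\chi(u)\mathbf 1[y_i\notin F(u)]=\sum_{v\in X}\chi(u)\mathbf 1[v\notin F(u)]\cdot\mathbf 1[y_i=v].$$
Thus Lemma 3 applies to $f_i$, with diagonal matrices of order $N$. Moreover, $f_i(J)=0$ whenever $i\in J$, so $\hat f_i(T\cup\{i\})=-\hat f_i(T)$ for $i\notin T$. Only terms with $|T|=D$ survive in $\mathcal Lf_i$, and hence $|\mathcal Lf_i|\le n^{-\Omega(\log n)}$. It follows that $\mathcal Lf_0\le o(1)$.

It remains to show that $\mathcal Lf_0=\mathbb E\chi+o(1)$. Let $g_J$ be the density of $y_J$ with respect to the uniform distribution. The array planted on $J$ has density $m^{-|J|}\sum_{j\in[m]^J}g_J((u_{i,j_i})_{i\in J})$. Consequently,
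$$\hat f_0(T)=\mathbb E\Big[\chi(u)\,m^{-|T|}\sum_{j\in[m]^T}\tilde g_T\big((u_{i,j_i})_{i\in T}\big)\Big],\qquad\tilde g_T=\sum_{J\subseteq T}(-1)^{|T\setminus J|}g_J.$$
Here $\tilde g_T$ is the orthogonal projection of $g_T$ onto the functions with mean zero in each variable. The summands are therefore orthogonal, and by (4) each has squared $L^2$ norm at most $m^{|T|/8}$. By Cauchy–Schwarz, $|\hat f_0(T)|\le m^{-7|T|/16}$. The sum over $T\ne\emptyset$ is at most $(1+m^{-7/16})^\ell-1=o(1)$. □

### 2.2 Properties of the conflict graph

**Lemma 5.** *There is a sequence $\eta_n\to0$ such that w.h.p. $G$ has the following properties.*

- *(G1) If $|C|\le2L/3$, then $|\bar N(C)|\le2b^{L-|C|}$ and $|V_0\cap\bar N(C)|\ge\frac\gamma2b^{L-|C|}$.*
- *(G2) For $j\le2L$, every set of at least $b^{j/2+\eta_nL}$ items contains a stable set of size $j$.*
- *(G3) If $0\le j\le2(L-|A|)$, then $\bar N(A)$ contains at most $b^{j(L-|A|)-j^2/2+O(L\log L)}$ stable sets of size $j$.*
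- *(G4) If $|F|\ge L^4$, then at most $L^4$ items outside $F$ have fewer than $(1-1/L)|F|/b$ non-neighbours in $F$.*

*Proof.* Property (G1) follows from Chernoff's inequality, since the means are $\Omega(n^{1/3})$ and there are $e^{O(L^2)}$ sets $C$.

For (G2) we use the estimate of Bollobás [8] (see also [16, Chapter 7]). For fixed $\eta>0$ and large $N$, a random graph of density $\rho$ on $N$ vertices has stability number below $(2-\eta)\log_bN$ with probability at most $\exp(-N^{3/2})$. A union bound over the at most $n^N$ sets of size $N=\lceil b^{j/2+\eta L}\rceil$ proves (G2) for every fixed $\eta$. It therefore holds for some $\eta_n\to0$.

For (G3), let $Y$ be the number of stable sets in question, and put $\mu_i=n^ib^{-i|A|-\binom i2}$. Then $\mu_i\ge1$ for $0\le i\le j$. Expand $\mathbb EY^t$ as a sum over sequences of $t$ sets. A set with exactly $i$ items in the union of its predecessors can be chosen in at most $(tj)^in^{j-i}$ ways. It requires at least $(j-i)|A|+\binom j2-\binom i2$ new non-edges. Hence
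$$(\mathbb EY^t)^{1/t}\le\sum_{i=0}^j(tj)^i\mu_j/\mu_i\le(j+1)(tj)^j\mu_j.$$
Take $t=\lceil L^3\rceil$. The probability that $Y$ exceeds $e$ times the right side is at most $e^{-t}$, which allows a union bound over $A$ and $j$.

If (G4) fails for $F$, then some set of $\lceil L^4\rceil$ items outside $F$ has fewer than $1-1/L$ times the expected number of non-edges to $F$. For a given pair of sets, this has probability at most $\exp(-|F|L^2/(2b))$. There are at most $n^{2|F|}$ pairs for each value of $|F|$. □

For the rest of Section 2, fix a graph with these properties. Put $h_0=\min\{\kappa/2,2-\kappa\}\le2/3$, fix $0<\varepsilon<h_0/4$, and set
$$h=\lfloor(h_0-2\varepsilon)L\rfloor,\qquad m=\lceil n^{\varepsilon/4}\rceil,\qquad d=\lfloor\varepsilon L/200\rfloor,\qquad D=2d+1.$$
All estimates below hold for large $n$, uniformly in the sets involved.

**Lemma 6.** *Fix $\sigma>0$. Let $|C|\le h$ and $\ell=k-|C|$, and let $X\subseteq\bar N(C)$ have size $N\ge\sigma b^{L-|C|}$. Then there is a spread distribution on the stable $\ell$-tuples of $X$.*

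*Proof.* Put $\lambda=L-|C|$ and $j=\ell+\lfloor\varepsilon L\rfloor$. Since $h\le(2-\kappa-2\varepsilon)L$,
$$2\lambda-j\ge(\varepsilon-o(1))L\ge2D.\tag{5}$$
By (G2), every subset of $X$ of size $N_0=\lceil b^{j/2+\eta_nL}\rceil\le N$ contains a stable $j$-set. By double counting, $X$ contains at least $(N/N_0)^j\ge b^{j\lambda-j^2/2-o(L^2)}$ such sets. Let $S$ be a uniformly random one.

Let $T\subseteq X$ have size $t\le2D$. By (5), property (G3) applies to $A=C\cup T$ and to sets of size $j-t$. Dividing the two counts gives
$$\Pr(T\subseteq S)\le b^{-t\lambda+t^2/2+o(L^2)}\le(m^{1/16}/N)^t\,b^{o(L^2)}.\tag{6}$$
The last step uses $N\le2b^\lambda$ and $b^D\le m^{1/16}$.

Call $T$ *popular* if $\Pr(T\subseteq S)\ge(m^{1/8}/N)^{|T|}$. The empty set is popular. By (6), no set of size between $D$ and $2D$ is popular, because $m^{D/16}=b^{\Omega(L^2)}$.

Let $T_0$ be a largest popular set among those of size below $D$. If $T$ is disjoint from $T_0$ and $1\le|T|\le D$, then $T_0\cup T$ is not popular. Therefore
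$$\Pr(T\subseteq S\mid T_0\subseteq S)\le(m^{1/8}/N)^{|T|}.$$
Condition on $T_0\subseteq S$ and list $\ell$ distinct elements of $S\setminus T_0$. The resulting tuple satisfies (4). □

### 2.3 From random samples to all large sets

A sequence is said to belong to a family of sets if its set of entries does.

**Lemma 7.** *For every $\theta\in(0,1)$ there are $\sigma,K>0$ with the following property. Let $\mathcal C$ be a family of subsets of an $N$-element set, closed under taking subsets. Let $s\ge2$ and $j\ge Ks^2$, and suppose that at least $(\theta N)^j$ sequences of length $j$ belong to $\mathcal C$. Then there is a subset $X$ of size at least $\sigma N$ such that a sequence of $s$ independent uniform elements of $X$ belongs to $\mathcal C$ with probability at least $1/2$.*

*Proof.* Put $a=\ln(1/\theta)$, $\sigma=\theta^{12}/4$ and $t=\lceil8s/\sigma\rceil$. Let $(z_1,\dots,z_j)$ be uniform among the sequences belonging to $\mathcal C$. Define $\delta_i=\ln N-\mathrm H(z_i\mid z_1,\dots,z_{i-1})$, where $\mathrm H$ denotes entropy.

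The sequence $z$ is exchangeable, so the $\delta_i$ are nondecreasing. They are nonnegative and sum to at most $ja$, so $\delta_i\le2a$ for $i\le j/2$. Among the first $B=\lfloor j/(2t)\rfloor$ blocks of $t$ consecutive indices, there is thus a block $i+1,\dots,i+t$ with $\delta_{i+t}-\delta_{i+1}\le2a/B$. Choose $K$ so that $B\ge24at$.

Given $z_1,\dots,z_i$, let $\mu$ be the conditional law of this block, and let $\pi$ be the common marginal of its entries. The relative entropy of $\mu$ with respect to $\pi^t$ has expectation
$$\sum_{l=1}^t(\delta_{i+l}-\delta_{i+1})\le1/12.$$
Also, $\ln N-\mathrm H(\pi)$ has expectation at most $2a$. By Markov's inequality, we can fix $z_1,\dots,z_i$ so that these two quantities are at most $1/4$ and $6a$, respectively. Since $\mu$ is supported on $\mathcal C$, we get $\pi^t(\mathcal C)\ge e^{-1/4}>3/4$.

Let $X=\{v:\pi(v)\ge1/(2N)\}$. Then $\pi(X)\ge1/2$, so
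$$\ln N-6a\le\mathrm H(\pi)\le\ln2+\ln N-\tfrac12\ln(N/|X|).$$
This gives $|X|\ge\sigma N$. Hence $\pi$ is a mixture in which the uniform distribution on $X$ has weight $\sigma/2$. By Chebyshev's inequality, at least $s$ of $t$ independent draws use that component with probability at least $3/4$. So with probability at least $1/2$, the first $s$ such draws exist and belong to $\mathcal C$. □

Put $q=n^{\kappa/2-1-\varepsilon}$, and let $U$ be the set of items of $V_0$ with deficit at most $q$. For a stable set $C\subseteq V_0$ with $|C|\le h$, define
$$\ell=k-|C|,\qquad s=\ell m,\qquad j_C=\lceil\gamma q\,b^{L-|C|}/100\rceil.$$
Since $h\le(\kappa/2-2\varepsilon)L$, we have $j_C\ge\gamma n^\varepsilon/100$. In particular $s^2=o(j_C)$. A set $F$ is *certified for $C$* if $x(F)\le\ell-1/n$ for all $x\in Q_C$.

**Lemma 8.** *W.h.p. over the profits, the following holds for every such $C$. Each subset of $U\cap\bar N(C)$ with at least $j_C$ items contains a set of at most $s$ items that is not certified for $C$.*

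*Proof.* Fix $C$, and put $j=j_C$, $N=|V_0\cap\bar N(C)|$ and $\theta=\gamma/(200e^2)$. Let $\mathcal C$ consist of the subsets of $V_0\cap\bar N(C)$ all of whose subsets of size at most $s$ are certified. This family is closed under taking subsets and does not depend on the profits.

Suppose that at least $(\theta N)^j$ sequences of length $j$ belong to $\mathcal C$. Lemma 7 and (G1) give a set $X$ of size $\Omega(b^{L-|C|})$ whose random samples of length $s$ are certified with probability at least $1/2$. Lemma 6 gives a spread distribution on the stable $\ell$-tuples of $X$. Each such tuple completes $C$ to a feasible set of $k$ items. This contradicts Proposition 4, applied to the projection of $Q_C$ onto $X$.

The expected number of $j$-element members of $\mathcal C$ contained in $U$ is therefore at most
$$(\theta Nq)^j/j!\le(e\theta Nq/j)^j\le e^{-j}.$$
A union bound over the $e^{O(L^2)}$ sets $C$ finishes the proof. □

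### Proof of Theorem 1

The expected number of stable $k$-sets with all deficits at most $qn^{\varepsilon/2}$ is at most
$$n^{(\kappa/2-\varepsilon/2)k}\,b^{-\binom k2}=b^{-\Omega(L^2)}.$$
No feasible set has more than $k$ items, so w.h.p.
$$z^*\le k-qn^{\varepsilon/2}.\tag{7}$$
Assume (7), the conclusion of Lemma 8, and $|U|\ge\gamma qn/2$, all of which hold w.h.p. Define the *pool* of a node $(C,Z)$ to be $F=(U\cap\bar N(C))\setminus Z$.

**A node with a large pool is not a leaf.** Suppose that $C\subseteq U$ is stable, $|C|\le h$ and $|F|\ge2j_C$. Repeated use of Lemma 8 gives disjoint uncertified sets $F_1,\dots,F_a\subseteq F$, with $a\ge j_C/s\ge\tau$.

By down-monotonicity, for each $t$ the set $Q_C$ contains a vector supported on $F_t$ with coordinate sum exactly $\ell-1/n$. Average these $a$ vectors and add ones on $C$. The resulting vector $x$ obeys the fixings and satisfies (B1).

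It satisfies (B2), because it is a convex combination of sets of at most $k$ items that contain $C$ and lie in $C\cup F\subseteq V_0$.

For (B3), consider any $\tau$ coordinates. The entries of $x$ on $F$ are at most $1/\tau$. On the chosen coordinates, $x$ therefore agrees with a convex combination of $C$ and the sets $C\cup\{v\}$, $v\in F$. All of these are feasible solutions of the node.

Finally, (7) gives
$$p\cdot x\ge(1-q)(k-1/n)>z^*.$$
So the node is not a leaf of a complete tree.

**Many nodes have a large pool.** For $i\le h$, say that a node has *stage $i$* if $C\subseteq U$ is stable, $|C|=i$, and its pool has size at least
$$\phi_i=\tfrac\gamma2\,q\,b^{L-i}(1-1/L)^{3i}.$$
The root has stage 0. Since $i\le2L/3$, we have $(1-1/L)^2\phi_i\ge\gamma qb^{L-i}/20\ge2j_C$.

Start at a node of stage $i<h$ with pool $F$, and follow the 0-branches until $\lceil|F|/L\rceil$ items of $F$ have been fixed. The remaining set $F'$ has size at least $(1-1/L)^2|F|$. By the first part of the proof, no leaf is met on the way.

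Each fixed item $v\in F$ gives a 1-child whose pool contains the non-neighbours of $v$ in $F'$. By (G4), all but $L^4$ of these children have stage $i+1$. This yields at least $\phi_i/(2L)$ nodes of stage $i+1$ with disjoint subtrees.

The tree therefore has at least
$$\prod_{i<h}\frac{\phi_i}{2L}=b^{\,h(\kappa/2-\varepsilon)L-h^2/2-O(L\log L)}$$
nodes. The exponent is $(\kappa h_0/2-h_0^2/2-O(\varepsilon))L^2=(\psi(\kappa)-O(\varepsilon))L^2$. Taking $\varepsilon$ small proves the theorem. □

## 3 Matching upper bounds

### 3.1 The combinatorial algorithm

The algorithm of [7] sorts the items by nonincreasing $p_i/w_i$ and searches depth first, starting with incumbent value $LB=0$. At a node with packed set $S$, it scans the free items in order. It creates the child $S\cup\{i\}$ as long as
$$p(S)+KP(\{i,\dots,n\},c-w(S))>LB,\tag{8}$$
where $KP$ is the optimal knapsack value without conflicts. It also prunes with the capacitated weighted clique cover bound.

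This algorithm belongs to the class of Section 1.2, with each $Q_C$ a unit cube. Take $\tau$ at least the clique number of $G$, which is $O(\log n)$ w.h.p. Creating a child amounts to one binary branching, and (B2) dominates test (8).

The clique cover bound is dominated by (B2) and (B3). This is immediate for a complete cover. For a partial cover with clique weights $\Pi_r$ and loads $W_r$, as in [7, Theorem 1], put $\lambda=\min_r\Pi_r/W_r$. Assign the multiplier $\lambda$ to the capacity constraint and $\Pi_r-\lambda W_r$ to clique $r$. This is a feasible dual solution of value $\sum_r\Pi_r$.

**Theorem 9.** *For the instances of Section 1.2 and every fixed $\zeta>0$, w.h.p. the algorithm of [7] creates at most $b^{(\kappa^2/8+\zeta)L^2}$ nodes.*

*Proof.* Fix a small $\varepsilon>0$, and put
$$J=\min\{k,\lfloor(2-4\varepsilon)L-k\rfloor\},\qquad\Delta_j=b^{(k+j)/2+\varepsilon L}/n\quad(0\le j\le J).$$
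Let $P_j$ consist of the items of $V_0$ with deficit at most $\Delta_j$. Since $\Delta_j\le n^{-\varepsilon}$ and the weights are bounded integers, $P_j$ is an initial segment of the order. By Chernoff's inequality and a union bound, w.h.p.
$$|P_j\cap\bar N(S)|\ge\tfrac\gamma2\,b^{(k-j)/2+\varepsilon L}\qquad\text{whenever }|S|=j\le J.\tag{9}$$

Let $S_0=\emptyset,S_1,\dots,S_J$ be the first descent of the search. Thus $S_{j+1}$ adds the first item of $\bar N(S_j)$. By (9), these sets exist and $S_j\subseteq P_j$. By (9) and (G2), $S_j$ extends to a stable $k$-subset of $P_j$. Once the search returns from $S_j$, we therefore have
$$LB\ge k-k\Delta_j.\tag{10}$$

The left side of (8) is at most $k-\sum_{v\in S}(1-p_v)$. Consequently, every node with a child has the form $S_j\cup Y$, where $Y$ is a stable subset of a set $X_j$ defined as follows.

- For $j<J$, the set $X_j$ consists of the items of $\bar N(S_j)$ with deficit below $k\Delta_{j+1}$.
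- The set $X_J$ is $\bar N(S_J)$ if $J<k$, and is empty if $J=k$.

If $J<k$, then $L-J\le k/2+4\varepsilon L+1$. Another use of Chernoff's inequality and a union bound shows that w.h.p. $|X_j|\le b^{k/2+4\varepsilon L+o(L)}$ for all $j$.

The set $X_j$ is determined by the profits and by the pairs that meet $S_j$. The pairs inside $X_j$ are thus still independent. The conditional expected number of its stable subsets is at most
$$\sum_t|X_j|^t\,b^{-\binom t2}\le b^{((\kappa/2+4\varepsilon)^2/2+o(1))L^2}.$$
Each node has at most $n$ children. Markov's inequality, with $\varepsilon$ small, completes the proof. □

For $\kappa\le4/3$, Theorems 1 and 9 show that the algorithm creates $b^{(1/8+o(1))k^2}$ nodes, and that no scheme covered by Theorem 1 lowers the constant $1/8$.

### 3.2 Large capacities

Call a set *extendable* if it is contained in a feasible set of $k$ items. This property does not depend on the profits, so a bounding scheme may use it. For $\kappa>4/3$, doing so attains the lower bound.

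**Theorem 10.** *Consider the model of Section 1.2 with $4/3<\kappa<2$, and fix $\zeta>0$.*

*(a) There is a linear bounding scheme of size $2n+1$ that w.h.p. has a complete tree with at most $b^{(\psi(\kappa)+\zeta)L^2}$ nodes.*

*(b) If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same tree size is achieved by a single down-monotone linear formulation of polynomial size that does not depend on the profits.*

*Proof.* (a) Let $Q_C$ be the unit cube with the additional constraint $\sum_ix_i\le k-|C|$ if $C$ is extendable, and $\sum_ix_i\le k-1-|C|$ otherwise. Branch in a fixed order at every node whose bound exceeds $z^*$.

By (10), w.h.p. $z^*\ge k-k\Delta_0>k-1$. At an internal node, $C$ is therefore extendable and all its deficits are below $k\Delta_0$. The expected number of such sets of size $t$ is at most
$$(nk\Delta_0)^t\min\Big\{b^{-\binom t2},\ n^{k-t}b^{-\binom k2}\Big\}.$$
Write $t=xL$. Up to an error $O(\varepsilon)$, the base-$b$ logarithm of this quantity, divided by $L^2$, is
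$$\min\Big\{\frac{\kappa x}2-\frac{x^2}2,\ \ \frac{\kappa x}2-x+\kappa-\frac{\kappa^2}2\Big\}.$$
The first expression increases for $x\le2-\kappa$, and the second decreases everywhere. Both equal $\psi(\kappa)$ at $x=2-\kappa$. At most $n+1$ nodes share the same $C$, so Markov's inequality proves (a).

(b) Extendability is in NP, so by assumption it is decided by a circuit of polynomial size. Describe NOT gates by $z=1-a$, and AND gates by $0\le z\le a$, $z\le a'$ and $z\ge a+a'-1$. On 0-1 inputs, these linear constraints force the correct value at every gate.

As in colour coding [1], a random choice gives $\lceil e^kk\ln n\rceil=n^{O(1)}$ maps $\varphi:V\to[k]$ such that every $k$-set is mapped injectively by one of them. For each map, let $P_\varphi$ consist of the vectors $x\ge0$ that satisfy two conditions.

- Each colour class has coordinate sum 1.
- For every $I\subseteq[k]$, a separate copy of the circuit constraints can be satisfied with output 1, on the input obtained from $x$ by setting the coordinates outside $\varphi^{-1}(I)$ to zero.

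Let $Q$ be the down-closure of the convex hull of all the $P_\varphi$ and of $\{x\in[0,1]^V:x(V)\le k-1\}$. It contains every feasible solution. Since $2^k=n^{O(1)}$, it has polynomial size by disjunctive programming [5].

Suppose that $x\in P_\varphi$ equals 1 on $C$. For $I=\varphi(C)$, the circuit input is exactly the incidence vector of $C$, so $C$ is extendable. Hence every point of $Q$ that equals 1 on a non-extendable set has $x(V)\le k-1$. Also, $x(V)\le k$ throughout $Q$. The scheme induced by $Q$ is thus at least as strong as the one in (a). □

## 4 Conclusion

For dense random conflict graphs and uniform profits, we have found the optimal exponent of the tree size over all item-branching rules and all down-monotone, profit-independent linear or semidefinite formulations of size $n^{o(\log n)}$. For $\kappa\le4/3$, the branching rule of [7] already attains it. Stronger bounds in this class can then save only a factor $n^{o(\log n)}$, although such a factor may be large on instances of practical size.

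The lower bound does not cover branching on general disjunctions or auxiliary variables, dense profit-dependent cuts other than knapsack cuts, or formulations that are not down-monotone. Whether any of these can lower the constant $1/8$ remains open.
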